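\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Critical Time-Delay for Smooth Causal Derivative Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Critical Time-Delay for Smooth Causal Derivative Estimators}
\institute{}
\maketitle

\begin{abstract}
Causal Jacobi estimators gain accuracy from a time-delay, but their
convergence rate can also be reached without one. We show that a delay becomes
unavoidable when the estimate must be nearly as smooth as the derivative it
estimates. Let $f:\R\to\R^m$ satisfy $|f^{(r)}|\le M$ and be observed with
noise level $\delta$, where $M$ and $\delta$ are known and the norm is
Euclidean. We consider all estimates $g$ of $f^{(n)}$, $n<r$, linear or not,
that have delay $d$ and satisfy $|g^{(r-n)}|\le(1+\varepsilon)M$. For $m=1$ we
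find the minimax error up to constants for all $d\ge0$ and $\varepsilon>0$.
Only for $m=1$ and $n=r-1$ does it stay bounded as $\varepsilon\to0$ at a
fixed delay. For $m\ge2$ and $\varepsilon\to0$, the error drops by a power of
$\varepsilon$ at a critical delay, and we find its order on both sides. The
drop lies asymptotically between $d_c/2$ and
$d_c=(\delta/(M\sqrt{2\varepsilon}))^{1/r}/\sin\frac{\pi}{2r}$ in every
dimension $m\ge2$. The constant in $d_c$, which is the group delay of a
Butterworth filter, is sharp as $m\to\infty$.
\end{abstract}

\section{Introduction}

Many control problems need the derivatives of a noisy signal on line, and
several families of causal differentiators have been designed for them
(\cite{Levant,Han,MJF,SH1}). The Jacobi estimators of Mboup, Join and Fliess
\cite{MJF}, which extend the differentiation by integration of Lanczos
\cite{Lanczos}, become more accurate if a time-delay is accepted. Liu, Gibaru
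and Perruquetti quantified this in \cite{LGP}. Let $r=n+q+1$, let
$|f^{(r)}|\le M$ and let $\delta$ be the noise level. Their estimator of
truncation order $q$ recovers $f^{(n)}$ with error
$\mathcal{O}(\delta^{(q+1)/r})$. If $f$ has one more bounded derivative, a
delay placed at a Jacobi root gives the rate of the next order. However, that
rate is also obtained without delay by increasing $q$, and it cannot be
improved even off line. The exact delay-free limits have recently been
described for all orders by Seeber and Haimovich \cite{SH2}. Thus, as long as
only the error matters, a delay changes only the constants. One may ask when a
delay is really needed, and how long it must be.

We study this question for estimates $g$ of $f^{(n)}$ which satisfy
\begin{equation}\label{margin}
|g^{(q+1)}|\le(1+\varepsilon)M,
\end{equation}
that is, which obey the known bound on $f^{(n)}$ up to a margin $\varepsilon$.
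This is the situation when the estimate is a trajectory to be followed by an
actuator only slightly stronger than the one that produced $f$. Tracking
differentiators and trajectory filters \cite{Han,ZGT} impose bounds of this
kind. Off line, (\ref{margin}) costs only a constant factor, even for
$\varepsilon=0$. On line the answer is governed by
\begin{equation}\label{dc}
h=\Big(\frac{\delta}{M}\Big)^{1/r},\qquad
d_c=\frac{h\,(2\varepsilon)^{-1/(2r)}}{\sin\frac{\pi}{2r}},
\end{equation}
and, for a delay $d$, by
\begin{equation}\label{Phi}
\Phi(d,\varepsilon)=Mh^{q+1}+\frac{1}{(M\varepsilon)^{q}}
\Big(\frac{\delta}{(d+h)^{r-1}}\Big)^{q+1}.
\end{equation}
The first term of $\Phi$ is the rate of \cite{LGP}. We assume throughout that
$M$ and $\delta$ are known and that the whole past has been observed.

For scalar signals we prove that the minimax error has the order of $\Phi$
(Theorem~\ref{thm1}). Our main result, Theorem~\ref{thm2}, concerns signals in
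the Euclidean space $\R^m$. Fix $\kappa\in\,]0,1[$ and let $\varepsilon$ be
small. If $d\ge(1+\kappa)d_c$, the error again has the order of $\Phi$,
uniformly in $m$. If $d\le(1-\kappa)d_c$ and $m$ is large, or if
$d\le(1-\kappa)d_c/2$ and $m\ge2$, it has the order of
$Md_c^{q+1}\varepsilon^{-q}$, the same as with no delay at all. So in high
dimension an arbitrarily small relative change of the delay around $d_c$
changes the error by a power of $\varepsilon$. In a fixed dimension we locate
this drop only within a factor~$2$.

We know of two earlier results on special cases. Aldana-L\'opez, Seeber,
Haimovich and G\'omez-Guti\'errez \cite{ASHG} treat $m=1$, $n=1$, $q=0$, $d=0$.
They show that any $\varepsilon>0$ is compatible with the best accuracy of an
exact differentiator, without needing the exact value of $\delta$. Our results
show that this absence of loss is peculiar to $m=1$, $q=0$. The case $r=1$,
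$m=2$, $d=\varepsilon=0$ is the pursuit game of Rote \cite{Rote}, in which the
distance grows like the cube root of time; see \cite{KS} for a variant with
relative errors. The two-path evasion used in these games is the starting
point of our Lemma~\ref{probes}.

Section~\ref{sec2} constructs the estimators from local fits, a clipped
Butterworth filter and a Jacobi kernel. Section~\ref{sec3} proves the lower
bounds and the two theorems. Section~\ref{sec4} works out the low orders and
compares with linear estimators.

\section{Smooth Estimations by Using Jacobi and Butterworth Kernels}
\label{sec2}

Let $n,q\ge0$ and $m\ge1$ be integers, $r=n+q+1$, and $M,\delta>0$. We write
$|\cdot|$ for the Euclidean norm of $\R^m$ and $\|\cdot\|_\infty$ for its
supremum over $\R$. A pair $(f,y)$ is \emph{admissible} if
$f\in\mathcal{C}^{r-1}(\R;\R^m)$, $f^{(r-1)}$ is $M$-Lipschitz, and
$y=f+\varpi$ with $\varpi$ measurable and $|\varpi|\le\delta$ everywhere. We
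then call $y$ an observation. A function built from $y$ \emph{has delay $d$}
if, for every $x$, its restriction to $]-\infty,x]$ depends only on the
restriction of $y$ to $]-\infty,x+d]$.

\begin{definition}
Let $d,\varepsilon\ge0$. An estimator with delay $d$ and margin $\varepsilon$
is any map which assigns to each observation a function
$g\in\mathcal{C}^q(\R;\R^m)$, with delay $d$, such that $g^{(q)}$ is
$(1+\varepsilon)M$-Lipschitz. Its error is the supremum of
$\|g-f^{(n)}\|_\infty$ over all admissible pairs. The infimum of the errors of
these estimators is denoted by $\E_m(d,\varepsilon)$.
\end{definition}

As in \cite{LGP}, the value available at time $x+d$ is compared with
$f^{(n)}(x)$. Replacing $f(x)$ by $f(hx)/\delta$ divides delays by $h$ and
errors by $Mh^{q+1}$. \emph{In all lemmas, propositions and proofs we therefore
take $M=\delta=h=1$.} The letter $C$ denotes positive constants that depend only
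on $r$ and, where it occurs, on $\kappa$. They never depend on $m$, $d$ or
$\varepsilon$.

Let $P_i$ be the Jacobi polynomials which are orthonormal on $[0,1]$ for the
weight $t^{r+1}(1-t)^{r+1}$. The delay-free estimator of order zero in
\cite{LGP} has the kernel
\[
K(t)=t^{r+1}(1-t)^{r+1}\sum_{i=0}^{r-1}P_i(0)P_i(t),\qquad t\in[0,1].
\]
Extended by zero, $K$ belongs to $\mathcal{C}^r(\R)$, and $\int Kp=p(0)$ for
polynomials $p$ of degree less than $r$. Hence
$\Omega=(t_+^{r-1}-K*t_+^{r-1})/(r-1)!$ is supported in $[0,1]$. For $L>0$ put
$K_L(t)=L^{-1}K(t/L)$ and $\Omega_L(t)=L^{r-1}\Omega(t/L)$. Then, for every
locally integrable $G$ and $0\le k\le r$,
\begin{equation}\label{peano}
\Omega_L^{(r)}*G=G-K_L*G,\qquad \|K_L^{(k)}\|_1\le CL^{-k},\qquad
\|\Omega_L^{(k)}\|_1\le CL^{r-k}.
\end{equation}
Here $\Omega_L^{(r)}$ is a measure and its norm is the total variation. Taking
$L=1$ gives
\begin{equation}\label{landau}
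\|G^{(k)}\|_\infty\le C\big(\|G\|_\infty+\|G^{(r)}\|_\infty\big),\qquad 0\le k<r.
\end{equation}
In particular, off line one may pick any $F$ such that $(F,y)$ is admissible,
and $F^{(n)}$ has margin $0$ and error at most $C$. The Jacobi estimate
$U_0=K*y$ has delay $0$, and $U_0-f=K*\varpi-\Omega*f^{(r)}$. Therefore
\begin{equation}\label{U0}
\|U_0^{(k)}-f^{(k)}\|_\infty\le C,\qquad 0\le k<r.
\end{equation}

The first lemma reduces the problem to the derivative of order $r-1$.

\begin{lemma}\label{lift}
Let $0\le\varepsilon'<\varepsilon$ and $E,S>0$. Suppose that
$U\in\mathcal{C}^{r-1}$ and a $(1+\varepsilon')$-Lipschitz function $v$ are
built with delay $d$, and that $\|U^{(n)}-f^{(n)}\|_\infty\le E$ and
$\|v-U^{(r-1)}\|_\infty\le S$ for all admissible pairs. Then
\[
\E_m(d,\varepsilon)\le E+CS^{q+1}(\varepsilon-\varepsilon')^{-q}.
\]
\end{lemma}

\begin{proof}
Put $e=v-U^{(r-1)}$, $L=\|K'\|_1S/(\varepsilon-\varepsilon')$ and
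$u=U+\Omega_L'*e$. The function $u$ has delay $d$. By (\ref{peano}),
$u^{(r-1)}=v-K_L*e$, whose Lipschitz constant is at most
$1+\varepsilon'+\|K'\|_1S/L=1+\varepsilon$. Moreover
$u^{(n)}-U^{(n)}=\Omega_L^{(n+1)}*e$ is bounded by $CL^qS$. We take
$g=u^{(n)}$. \qed
\end{proof}

The function $v$ will come from one of two slope limiters. The first is a
causal analogue of the Lasry--Lions regularization \cite{LL}. The second
applies the greedy shaper of network calculus \cite{LBT} to arc length.

\begin{lemma}\label{limiter}
Let $V$ be locally Lipschitz with delay $d$, and let $\lambda,S>0$. Assume that
one of the following holds for all observations and all $x\le x'$:
\begin{itemize}
\item[(i)] $m=1$ and $|V(x')-V(x)|\le\lambda(x'-x)+S$;
\item[(ii)] $\int_x^{x'}|V'|\le\lambda(x'-x)+S$.
\end{itemize}
Then there is a $\lambda$-Lipschitz function $v$ with delay $d$ and
$\|v-V\|_\infty\le S$.
\end{lemma}

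\begin{proof}
(i) Put $v_1(x)=\inf_{s\ge0}(V(x-s)+\lambda s)$ and
$v(x)=\sup_{s\ge0}(v_1(x-s)-\lambda s)$. The assumption gives
$V-S\le v_1\le V$ and $v_1\le v\le V+S$. For $x\le x'$ we have
$v_1(x')\le v_1(x)+\lambda(x'-x)$. This inequality is preserved by translations
and suprema, so it holds for $v$. The definition of $v$ gives
$v(x')\ge v(x)-\lambda(x'-x)$.

(ii) Let $\Lambda$ be a primitive of $|V'|$ and
$\Lambda_*(x)=\inf_{s\ge0}(\Lambda(x-s)+\lambda s)$. Then $\Lambda_*$ is
nondecreasing and $\lambda$-Lipschitz, and $\Lambda-S\le\Lambda_*\le\Lambda$.
There is $\tilde x\le x$ with $\Lambda(\tilde x)=\Lambda_*(x)$. This is clear
if $\Lambda$ is unbounded below. Otherwise the infimum is attained at some $s$,
and $\Lambda(x-s)\le\Lambda_*(x)\le\Lambda(x)$. Put $v(x)=V(\tilde x)$. Since
$|V(a)-V(b)|\le|\Lambda(a)-\Lambda(b)|$, this does not depend on the choice of
$\tilde x$, the function $v$ is $\lambda$-Lipschitz, and $|v-V|\le S$. It does
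not depend on the additive constant in $\Lambda$ either, so it has delay $d$.
\qed
\end{proof}

For $m\ge2$ we must thus control the length of a curve, and not only its
chords. Noise lengthens the estimated curve. A low-pass filter shortens it, but
it cuts corners and so creates a large error. The next two lemmas construct a
discrete filter that shortens almost as much as a Butterworth filter
\cite{Butter} and moves each point by a bounded amount.

For sequences indexed by $\Z$ let $\Delta c_j=c_{j+1}-c_j$. Given sequences
$c,w,\nu$ in $\R^m$, put $\xi=\Delta^{r-1}\nu$ and
\[
Q_j=|\Delta c_j|^2-|\Delta\xi_j|^2-2w_j\cdot(c_j+\xi_j).
\]
If they are square summable, let $Q(c,w,\nu)=\sum_{j\in\Z}Q_j$. This is a
convex function of $c$.

\begin{lemma}\label{butter}
For every integer $N\ge1$ there are $t_N>0$ and a real, exponentially decaying
sequence $(R_k)$, with $R_k=0$ for $k<1-N$, such that
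\[
Q(R*w,w,\nu)\le t_N^{-2r}\sum_j|\nu_j|^2
\]
for all square summable $w$ and $\nu$. Moreover $t_N/N\to\sin\frac{\pi}{2r}$ as
$N\to\infty$.
\end{lemma}

\begin{proof}
For $t>0$ and $1\le k\le r$ let $\gamma_k=\pi(2k-1-r)/(2r)$ and
\[
x_k=\sqrt{\tfrac14+t^2e^{2i\gamma_k}}-\tfrac12,\qquad
G(s)=\prod_{k=1}^r\frac{1}{1+x_k(1-s)},
\]
with the principal square root. As $|\gamma_k|<\pi/2$, we have
$\mathrm{Re}\,x_k>-\frac12$, so the poles $(1+x_k)/x_k$ lie outside the closed
unit disc. The family $(x_k)$ is invariant under conjugation, so $G$ has real
coefficients. For $|s|=1$,
\begin{equation}\label{gain}
|G(s)|^{-2}=\prod_{k=1}^r\big(1+x_k(1+x_k)|1-s|^2\big)=1+t^{2r}|1-s|^{2r},
\end{equation}
because $x_k(1+x_k)=t^2e^{2i\gamma_k}$. The real number $G'(1)=\sum x_k$ depends
continuously on $t$ and tends to $0$ with $t$. As $t\to\infty$ it equals
$t\sum e^{i\gamma_k}+\mathcal{O}(1)=t/\sin\frac{\pi}{2r}+\mathcal{O}(1)$. We can
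therefore choose $t=t_N$ with $G'(1)=N$, and then $t_N/N\to\sin\frac{\pi}{2r}$.

Now $G(s)-s^N$ vanishes at $s=1$ together with its derivative. Hence
\[
R(s)=\sum_kR_ks^k:=s^{1-N}\,\frac{G(s)-s^N}{(1-s)^2}
\]
defines a sequence with the required support and decay. Identify a sequence
with the function $\sum_jw_js^j$ on $|s|=1$, so that $\Delta$ is the
multiplication by $\bar s-1$. Put $\phi=w/(1-s)$ for $s\ne1$, and $c=Rw$. Then
$\phi+(\bar s-1)c=s^{-N}G\phi$. By Parseval's identity and expansion of the
squares, $Q(c,w,\nu)$ is the mean value on the circle of
\[
|\phi+(\bar s-1)c|^2-|\phi-(\bar s-1)\xi|^2
=|G|^2|\phi|^2-|\phi-(\bar s-1)^r\nu|^2 .
\]
The Cauchy--Schwarz inequality gives
\[
|\phi|^2\le\big(1+t^{2r}|1-s|^{2r}\big)
\big(|\phi-(\bar s-1)^r\nu|^2+t^{-2r}|\nu|^2\big).
\]
By (\ref{gain}), the function to be averaged is at most $t^{-2r}|\nu|^2$. \qed
\end{proof}

\begin{lemma}\label{clip}
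Let $\kappa\in\,]0,1[$. There are an integer $N\ge1$, depending only on $r$ and
$\kappa$, and a map $\hat p\mapsto c$ on sequences in $\R^m$, with the following
properties. The term $c_j$ depends only on the $\hat p_i$ with $i\le j+N-1$,
and $|c_j|\le C$. If $\hat p=p+\Delta^r\nu$, where $p$ is bounded and
$|\nu_j|\le1$, then $z=\hat p+\Delta c$ satisfies, on every finite interval
$J\subset\Z$,
\begin{equation}\label{energy}
\sum_{j\in J}\big(|z_j|^2-|p_j|^2\big)\le\Gamma\,\#J+C\big(1+\sup_j|p_j|\big),
\qquad
\Gamma=\frac{1+\kappa}{\big((N+r+1)\sin\frac{\pi}{2r}\big)^{2r}}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{butter} we can fix $N$ with $t_N^{-2r}<\Gamma$, and then
$\mu\in\,]0,1[$ with $t_N^{-2r}+2^{2r+3}\mu\le\Gamma$. Let $\eta>0$ be a small
number, to be fixed below, such that $A:=e^{1/\eta}\ge2^{r+3}$. Put
\[
w_j=\hat p_j-\hat p_{j-1},\qquad \rho_j=\min(|w_j|,A),\qquad
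\chi_j=1-\eta\log\max(1,\rho_j).
\]
Thus $0\le\chi_j\le1$, and $\chi_j=0$ if $|w_j|\ge A$. We define
\[
c=(1-\mu)c'+\mu c'',\qquad c'=R*(\chi^2w),\qquad
c''_j=\frac{\rho_jw_j}{4|w_j|},
\]
with $c_j''=0$ if $w_j=0$. Then $|c_j|\le A(1+\sum|R_k|)$, and $c_j$ has the
stated dependence on $\hat p$. Note that $c$ is a function of $w$ alone and
that $|\xi_j|\le2^{r-1}$.

We first prove that, for any $w$ and $\nu$ supported in $J$ with
$|\nu_j|\le1$,
\begin{equation}\label{finite}
Q(c,w,\nu)\le\Gamma\,\#J.
\end{equation}
Let $W=\sum_j|w_j|\rho_j$. For all $i,j$,
\begin{equation}\label{comm}
|\chi_i-\chi_j|\,|w_i|\,|w_j|\le\eta\big(|w_i|\rho_i+|w_j|\rho_j\big).
\end{equation}
Indeed, suppose $0<|w_j|\le|w_i|$. The left side vanishes if $|w_j|\ge A$.
Otherwise $|\chi_i-\chi_j||w_j|\le\eta\rho_j\log(\rho_i/\rho_j)\le\eta\rho_i$.

Put $\tilde w=\chi w$. We compare $Q(c',w,\nu)$ with
$Q(R*\tilde w,\tilde w,\nu)$ term by term. Let $\Theta$ be the autocorrelation
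of $\Delta R$, so that
$\|\Delta R*a\|_2^2=\sum_{i,j}\Theta_{i-j}\,a_i\cdot a_j$, and let
$\chi^\perp=\sqrt{1-\chi^2}$. As in the IMS localization formula \cite{CFKS},
\[
\begin{split}
\|\Delta R*(\chi\tilde w)\|_2^2&+\|\Delta R*(\chi^\perp\tilde w)\|_2^2
-\|\Delta R*\tilde w\|_2^2\\
&=\sum_{i,j}\Theta_{i-j}\big(\chi_i\chi_j+\chi_i^\perp\chi_j^\perp-1\big)\,
\tilde w_i\cdot\tilde w_j .
\end{split}
\]
Here $0\le1-\chi_i\chi_j-\chi_i^\perp\chi_j^\perp\le|\chi_i^2-\chi_j^2|
\le2|\chi_i-\chi_j|$. So (\ref{comm}) gives
\[
\|\Delta c'\|_2^2\le\|\Delta R*\tilde w\|_2^2+4\eta W\sum_k|\Theta_k| .
\]
Again by (\ref{comm}),
\[
\Big|\sum_iw_i\cdot c_i'-\sum_i\tilde w_i\cdot(R*\tilde w)_i\Big|
=\Big|\sum_{i,j}R_{i-j}\chi_j(\chi_j-\chi_i)\,w_i\cdot w_j\Big|
\le2\eta W\sum_k|R_k| .
\]
Finally $1-\chi_j\le\eta\rho_j$, so
$|\sum_j(w_j-\tilde w_j)\cdot\xi_j|\le2^{r-1}\eta W$. With Lemma~\ref{butter},
these three bounds yield
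\begin{equation}\label{cprime}
Q(c',w,\nu)\le t_N^{-2r}\,\#J+C_1\eta W,
\end{equation}
where $C_1$ depends only on $r$ and $N$.

For $c''$ we have $\|\Delta c''\|_2^2\le4\|c''\|_2^2\le W/4$ and
$2\sum w_j\cdot c_j''=W/2$. Considering separately $|w_j|\ge2^{r+3}$ and
$|w_j|<2^{r+3}$, we also get
$2|w_j\cdot\xi_j|\le|w_j|\rho_j/8+2^{2r+3}$. Hence
\begin{equation}\label{csecond}
Q(c'',w,\nu)\le2^{2r+3}\,\#J-W/8 .
\end{equation}
Fix $\eta\le\mu/(8C_1)$. Then (\ref{finite}) follows from (\ref{cprime}),
(\ref{csecond}) and the convexity of $Q$.

We return to general $p$ and $\nu$. Since $p=\hat p-\Delta\xi$,
\[
|z_j|^2-|p_j|^2=|\Delta c_j|^2-|\Delta\xi_j|^2+2\hat p_j\cdot\Delta(c+\xi)_j .
\]
By summation by parts, the left side of (\ref{energy}) equals
$\sum_{j\in J}Q_j$ plus two boundary terms, each at most $C(1+\sup|p_j|)$. Now
replace $w$ and $\nu$ by zero outside $J$, and recompute $c$ and $\xi$. The
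sequence $\chi^2w$ is bounded by $A$ and $R$ decays exponentially. Therefore the
changes in $c_j$ and $\xi_j$ for $j\in J$, and their new values for $j\notin J$,
have absolute sums at most $C$. It follows that $\sum_{j\in J}Q_j$ differs from
the value of $Q$ for the truncated sequences by at most
$C(1+\sup|w_j|)\le C(1+\sup|p_j|)$. We conclude by (\ref{finite}). \qed
\end{proof}

We now pass from sequences to functions. Fix a step $\tau\ge1$. Let $B_j$ be the
cardinal B-spline of degree $r$ with knots in $\tau\Z$ and support
$I_j=[j\tau,(j+r+1)\tau]$. It satisfies $B_j\ge0$, $\sum_jB_j=1$,
$\int B_j=\tau$ and $\|B_j^{(k)}\|_\infty\le C\tau^{-k}$ for $k\le r$ (see
\cite{deBoor}). Write $\langle G\rangle_j=\tau^{-1}\int B_jG$, and let $\bar G_j$
be the mean of $G$ over $[j\tau,(j+1)\tau]$. The integral formula for finite
differences reads
\begin{equation}\label{bspline}
\langle G^{(r)}\rangle_j=\tau^{-r}\Delta^r\bar G_j .
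\end{equation}
For an admissible pair we set $p=\Delta^r\bar f$, $\nu=\bar\varpi$ and
$\hat p=\Delta^r\bar y=p+\Delta^r\nu$. Then $|p_j|\le\tau^r$, $|\nu_j|\le1$, and
$\hat p_j$ depends only on $y$ on $I_j$.

The next construction averages overlapping local solutions, as is done in
averaging fixed horizon control \cite{AFHC}. The local solutions are chosen
with least variance, which reduces the length of the resulting curve to the sum
in (\ref{energy}).

\begin{lemma}\label{glue}
Let $z=\hat p+\Delta c$, where either $N=0$ and $c=0$, or $N$ and $c$ are given
by Lemma~\ref{clip}. Then one can build, with delay $(N+r+1)\tau$, a function
$U\in\mathcal{C}^{r-1}$ and a Lipschitz function $V$ such that
\begin{equation}\label{ga}
\|U^{(k)}-f^{(k)}\|_\infty\le C\quad(0\le k<r),\qquad
\|V-U^{(r-1)}\|_\infty\le C\tau^{1-r},
\end{equation}
and, for $x\le x'$ and $J=\{j:I_j\subset[x,x']\}$,
\begin{align}
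|V(x')-V(x)|&\le x'-x+C\tau^{1-r},\label{gb}\\
\int_x^{x'}|V'|&\le x'-x+\frac{\tau^{1-2r}}{2}\sum_{j\in J}
\big(|z_j|^2-|p_j|^2\big)+C\tau^{1-r}.\label{gc}
\end{align}
\end{lemma}

\begin{proof}
Consider the functions $F\in\mathcal{C}^{r-1}(I_j;\R^m)$ such that
$F^{(r-1)}$ is $1$-Lipschitz and $|F-y|\le1$ on $I_j$. This set contains $f$.
Among its elements choose, by a rule that depends only on $y$ on $I_j$, a
function $F_j$ that minimizes the variance
\[
\big\langle|F^{(r)}-\langle F^{(r)}\rangle_j|^2\big\rangle_j .
\]
A minimizer exists, since the set is weakly compact in $W^{r,2}(I_j)$ and the
variance is convex and continuous. Define
\[
b_j=\tau^{-r}z_j-\langle F_j^{(r)}\rangle_j,\qquad
a=\sum_jB_j\,(F_j^{(r)}+b_j),\qquad U=K_\tau*y+\Omega_\tau*a .
\]
Since $z_j$ uses $\hat p_i$ only for $i\le j+N$, both $a$ and $U$ have delay
$(N+r+1)\tau$.

Put $G_j=F_j-f$, so that $|G_j|\le2$ on $I_j$. We have
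$z-p=\Delta(c+\xi)$ with $|c_j+\xi_j|\le C$. Hence (\ref{bspline}) gives
$|b_j|\le C\tau^{-r}$, and $|a|\le1+C\tau^{-r}$. Write $a-f^{(r)}=\sum_jH_j$
with $H_j=B_j(G_j^{(r)}+b_j)$. The identity
\[
B_jG_j^{(r)}=\sum_{k=0}^r(-1)^k\binom rk\big(B_j^{(k)}G_j\big)^{(r-k)}
\]
and (\ref{peano}) show that $\|\Omega_\tau*H_j\|_\infty\le C$ and
$\|K_\tau*H_j\|_\infty\le C\tau^{-r}$. Both functions are supported in
$[j\tau,(j+r+2)\tau]$, and
\begin{equation}\label{tele}
\int K_\tau*H_j=\int H_j=\tau^{1-r}(z_j-p_j)=\tau^{1-r}\Delta(c+\xi)_j .
\end{equation}
By (\ref{peano}),
\[
U-f=K_\tau*\varpi+\sum_j\Omega_\tau*H_j,\qquad
a-U^{(r)}=\sum_jK_\tau*H_j-K_\tau^{(r)}*\varpi .
\]
So $|U-f|\le C$ and $|U^{(r)}|\le1+C\tau^{-r}$, and (\ref{landau}) gives the
first part of (\ref{ga}).

The integral of $a-U^{(r)}$ over any interval is at most $C\tau^{1-r}$ in norm.
Indeed, the terms $K_\tau*H_j$ with $[j\tau,(j+r+2)\tau]$ inside the interval
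telescope by (\ref{tele}), at most $2(r+2)$ other terms contribute, and
$K_\tau^{(r)}*\varpi$ has the primitive $K_\tau^{(r-1)}*\varpi$. Let $e(x)$ be
the lexicographically least limit point of $\int_s^x(a-U^{(r)})$ as
$s\to-\infty$. Then $e'=a-U^{(r)}$, $|e|\le C\tau^{1-r}$, and $e$ has the same
delay as $a$. We set $V=U^{(r-1)}+e$. Thus $V'=a$ and (\ref{ga}) holds.

If $x'-x\le2\tau$, then (\ref{gb}) follows from the bound on $a$. Otherwise take
a smooth function $\zeta$ with values in $[0,1]$, supported in $[x,x']$, equal
to $1$ on $[x+\tau,x'-\tau]$, and with $\|\zeta^{(r)}\|_1\le C\tau^{1-r}$. Then
\[
\int_x^{x'}U^{(r)}=\int\zeta f^{(r)}+\int_x^{x'}(1-\zeta)U^{(r)}
+(-1)^r\int\zeta^{(r)}(U-f)
\]
has norm at most $x'-x+C\tau^{1-r}$. With (\ref{ga}) this gives (\ref{gb}).

The variance of $F_j^{(r)}$ does not exceed that of $f^{(r)}$, which is at most
$1-\tau^{-2r}|p_j|^2$. The mean of $F_j^{(r)}+b_j$ is $\tau^{-r}z_j$. Using
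$s-1\le(s^2-1)/2$, we obtain
\[
\big\langle|F_j^{(r)}+b_j|-1\big\rangle_j\le
\tfrac12\tau^{-2r}\big(|z_j|^2-|p_j|^2\big).
\]
Now integrate $|a|-1\le\sum_jB_j(|F_j^{(r)}+b_j|-1)$ over $[x,x']$. The indices
in $J$ give the sum in (\ref{gc}). At most $2(r+1)$ other indices contribute,
each by at most $\tau|b_j|\le C\tau^{1-r}$. \qed
\end{proof}

\begin{proposition}\label{upper}
(i) $\E_1(d,\varepsilon)\le C\Phi(d,\varepsilon)$ for all $d\ge0$ and
$\varepsilon>0$.

\noindent For $\kappa\in\,]0,1[$ there is $\varepsilon_0(r,\kappa)>0$ such
that, for $0<\varepsilon\le\varepsilon_0$ and all $m$:

\noindent(ii) $\E_m(d,\varepsilon)\le C\Phi(d,\varepsilon)$ if
$d\ge(1+\kappa)d_c$;

\noindent(iii) $\E_m(d,\varepsilon)\le Cd_c^{q+1}\varepsilon^{-q}$ for all
$d\ge0$, and $\E_m(d,\varepsilon)\le((1+\kappa)d_c-d)_++C$ if $q=0$.
\end{proposition}

\begin{proof}
(i) If $d\ge r+1$, take $U$ and $V$ from Lemma~\ref{glue} with $N=0$ and
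$\tau=d/(r+1)$. If $d<r+1$, take $U=U_0$ and $V=U_0^{(r-1)}$. By (\ref{gb}) or
(\ref{U0}), Lemma~\ref{limiter}(i) applies with $\lambda=1$ and
$S=C(d+1)^{1-r}$. Then use Lemma~\ref{lift} with $\varepsilon'=0$.

(ii) Take $N$ from Lemma~\ref{clip} and $\tau=d/(N+r+1)$. We choose
$\varepsilon_0$ so that $d_c\ge N+r+1$, whence $\tau\ge1$. Insert
(\ref{energy}) into (\ref{gc}), and use $\#J\le(x'-x)/\tau$ and
$|p_j|\le\tau^r$. This gives
$\int_x^{x'}|V'|\le(1+\varepsilon')(x'-x)+Cd^{1-r}$, where
\[
\varepsilon'=\frac{\Gamma}{2\tau^{2r}}
=(1+\kappa)\,\varepsilon\Big(\frac{d_c}{d}\Big)^{2r}\le\frac{\varepsilon}{1+\kappa}.
\]
Lemma~\ref{limiter}(ii) yields a $(1+\varepsilon')$-Lipschitz function $v$ with
delay $d$ and $\|v-U^{(r-1)}\|_\infty\le Cd^{1-r}$. Since
$\varepsilon-\varepsilon'\ge\kappa\varepsilon/2$, Lemma~\ref{lift} gives the
bound.

(iii) Let $v$ be the function just built for the delay $d_1=(1+\kappa)d_c$. By
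(\ref{ga}), $\|v-f^{(r-1)}\|_\infty\le C$. The function
$\tilde v(x)=v(x-(d_1-d)_+)$ has delay $d$ and lies within $(d_1-d)_++C$ of
$f^{(r-1)}$. For $q=0$ it is itself an estimator. For any $q$, apply
Lemma~\ref{lift} to $\tilde v$ and $U_0$ with $S=Cd_c$. \qed
\end{proof}

\section{Lower Bounds and the Critical Time-Delay}\label{sec3}

An estimator that has fallen behind the signal can catch up only at the rate
$\varepsilon$. For a given estimator with delay $d$, we define its \emph{lag}
by
\[
D=\sup\big|f^{(r-1)}(t)-g^{(q)}(t-d)\big|,
\]
where the supremum is over all $t$ and all admissible pairs.

\begin{lemma}\label{escape}
Consider an estimator with delay $d$ and margin $\varepsilon>0$, and let $S>0$.
Assume one of the following:
\begin{itemize}
\item[(i)] there are an admissible pair, a time $x_0$ and a unit vector
$\omega$ such that $f^{(r)}=\omega$ on $]x_0,\infty[$ and
$\omega\cdot(f^{(r-1)}-g^{(q)})(x_0)\ge S$;
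\item[(ii)] $D>(1+\varepsilon)d+S$.
\end{itemize}
Then the error is at least $C^{-1}S^{q+1}\varepsilon^{-q}$, and at least $S$ if
$q=0$.
\end{lemma}

\begin{proof}
(i) The case $q=0$ is immediate. If $q\ge1$, the function
$e=\omega\cdot(f^{(n)}-g)$ satisfies $e^{(q)}\ge S/2$ on
$[x_0,x_0+S/(2\varepsilon)]$. Its $q$th difference with step
$S/(2q\varepsilon)$ gives
$2^q\|e\|_\infty\ge\frac S2\big(\frac{S}{2q\varepsilon}\big)^q$.

(ii) Take a pair and a time $t$ for which $f^{(r-1)}(t)-g^{(q)}(t-d)$ has norm
greater than $(1+\varepsilon)d+S$, and let $\omega$ be its direction. Change
the pair on $]t,\infty[$ so that $f^{(r)}=\omega$ and $y=f$ there. This does
not change $g^{(q)}(t-d)$. As $g^{(q)}$ moves by at most $(1+\varepsilon)d$
between $t-d$ and $t$, (i) holds with $x_0=t$. \qed
\end{proof}

\begin{proposition}\label{lowerPhi}
For all $m\ge1$, $d\ge0$ and $\varepsilon>0$, we have
$\E_m(d,\varepsilon)\ge C^{-1}\Phi(d,\varepsilon)$.
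\end{proposition}

\begin{proof}
Fix a unit vector $\omega$. The observation $y=0$ is compatible with both
signals $\pm\omega\sin x$, so the error is at least $1$. This settles $q=0$.

Let $q\ge1$ and consider an estimator with finite error. Put $\ell=2d+r$ and
$\lambda=r!/\ell^r\le1$. Let $g_0$ be the response to the noise-free signal
$f_0(x)=(1-\lambda)\omega x^r/r!$. The function
$e_0=\omega\cdot(f_0^{(n)}-g_0)$ is bounded, so there is $x_0$ with
$e_0^{(q)}(x_0)\ge-\lambda\ell/4$. Put $t=x_0+d$ and
\[
f(x)=f_0(x)+\lambda\,\omega\,(x-t+\ell)_+^r/r!.
\]
Let $y=f_0$ on $]-\infty,t]$ and $y=f$ afterwards. This pair is admissible, and
its estimate coincides with $g_0$ up to $x_0$. Moreover $f^{(r)}=\omega$ after
$x_0$, and
\[
\omega\cdot(f^{(r-1)}-g^{(q)})(x_0)\ge\lambda(\ell-d)-\lambda\ell/4
\ge r!\,\ell^{1-r}/4 .
\]
Lemma~\ref{escape}(i) gives the second term of $\Phi$. \qed
\end{proof}

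In dimension $m\ge2$ the signal can make a sideways move, which we call a
probe, and let the noise hide its sign for some time. We run $N$ probes at
once, in orthogonal directions and staggered in time. For large $N$ this turns
the pointwise bound on the noise into an $L^2$ bound on the profile of a probe.

\begin{lemma}\label{probes}
Let $N\ge1$, $m\ge N+1$, $\tau>0$ and $\ell=N\tau$. Let
$\varphi\in\mathcal{C}^r([0,\ell];\R)$ satisfy $\varphi^{(k)}(0)=0$ for $k<r$
and, for $0\le s\le\tau$,
\[
\sum_{i=0}^{N-1}\varphi(s+i\tau)^2\le1,\qquad
\sigma(s):=\sum_{i=0}^{N-1}\varphi^{(r)}(s+i\tau)^2\le1 .
\]
Then the lag of every estimator with margin $\varepsilon>0$ satisfies
\[
D\ge\frac{\varphi^{(r-1)}(\ell)^2}{2\Lambda},\qquad
\Lambda=\int_0^\tau\big(1+\varepsilon-\sqrt{1-\sigma(s)}\big)\,ds .
\]
\end{lemma}

\begin{proof}
We may assume that $D<\infty$ and $\varphi^{(r-1)}(\ell)\ge0$. The function
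$v(t)=g^{(q)}(t-d)$ is $(1+\varepsilon)$-Lipschitz. By continuity, $v(t)$ is
determined by $y$ on $]-\infty,t[$. Put $t_k=k\tau$. We construct $y$, unit
vectors $e_i$ and signs $s_i$, for $i\ge1-N$, and set
\begin{equation}\label{signal}
f(t)=y(t)+\sum_{i:\ t_i\le t<t_{i+N}}s_i\,\varphi(t-t_i)\,e_i .
\end{equation}
We start with $y=0$ on $]-\infty,0[$, with $y^{(l)}(0+)=0$ for $l<r$, and with
any orthonormal vectors $e_{1-N},\dots,e_{-1}$.

At step $k\ge0$, the function $y$ is known before $t_k$, as are
$y^{(l)}(t_k+)$ for $l<r$. Let $\Pi_k$ be the projection onto the orthogonal
complement of the $N-1$ vectors $e_{k+1-N},\dots,e_{k-1}$, and let
\[
Z_k=\Pi_k\big(y^{(r-1)}(t_k+)-v(t_k)\big).
\]
The range of $\Pi_k$ has dimension at least $2$. Choose in it orthonormal
vectors $\omega_k$ and $e_k$ with $Z_k=|Z_k|\omega_k$. Continue $y$ on
$[t_k,t_{k+1}[$ by
\[
y^{(r)}(t)=\sqrt{1-\sigma(t-t_k)}\;\omega_k .
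\]
This determines $Y=y^{(r-1)}(t_{k+1}-)-v(t_{k+1})$. For $i=k+1-N$, choose $s_i$
with $s_ie_i\cdot Y\ge0$, and put
\[
y^{(l)}(t_{k+1}+)=y^{(l)}(t_{k+1}-)+s_i\,\varphi^{(l)}(\ell)\,e_i,\qquad 0\le l<r.
\]

These jumps compensate for the probes that leave the sum (\ref{signal}), so
$f\in\mathcal{C}^{r-1}$. The vectors $\omega_k,e_{k+1-N},\dots,e_k$ are
orthonormal, so $|f-y|\le1$ and $|f^{(r)}|\le1$. This holds whatever the signs
not yet chosen. Hence at each step the part of $y$ already built is the
beginning of an observation, and $v(t_{k+1})$ is well defined. The final pair
is admissible, and $Z_k=\Pi_k(f^{(r-1)}(t_k)-v(t_k))$ has norm at most $D$.

We have $\omega_k\cdot Y\ge|Z_k|-\Lambda$. The orthonormal vectors $\omega_k$
and $e_{k+1-N}$ both lie in the range of $\Pi_{k+1}$. By the choice of the sign,
\[
|Z_{k+1}|^2\ge(|Z_k|-\Lambda)_+^2+\varphi^{(r-1)}(\ell)^2
\ge|Z_k|^2-2\Lambda D+\varphi^{(r-1)}(\ell)^2 .
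\]
Since $(Z_k)$ is bounded, $2\Lambda D\ge\varphi^{(r-1)}(\ell)^2$. \qed
\end{proof}

To choose the profile we use a theorem of Kalyabin \cite{Kal}. For $0\le k<r$,
the best constant in
$|\psi^{(k)}(0)|\le A_{r,k}\big(\int_0^\infty\psi^2+(\psi^{(r)})^2\big)^{1/2}$
on $W^{r,2}(0,\infty)$ is
\[
A_{r,k}=\Big(\sin\frac{\pi(2k+1)}{2r}\Big)^{-1/2}\prod_{s=1}^k\cot\frac{\pi s}{2r}.
\]
For $k=r-1$ the product equals $1$, so $A_{r,r-1}^2=1/\sin\frac{\pi}{2r}$.

\begin{proposition}\label{lag}
For $\kappa\in\,]0,1[$ there are $\varepsilon_0>0$ and $m_0$, depending only on
$r$ and $\kappa$, such that every estimator with margin
$\varepsilon\in\,]0,\varepsilon_0]$ and any delay satisfies
\[
D\ge(1-\kappa)\,d_c\quad\text{if } m\ge m_0,\qquad
D\ge(1-\kappa)\,d_c/2\quad\text{if } m\ge2 .
\]
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt{1-\kappa}$. By Kalyabin's theorem, density and a reflection,
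there are $T>0$ and $\psi\in\mathcal{C}^\infty([0,T])$, vanishing near $0$, with
\[
\int_0^T\psi^2=1,\qquad
\psi^{(r-1)}(T)^2\ge\frac{\lambda(1+I)}{\sin\frac{\pi}{2r}},\qquad
\text{where } I=\int_0^T(\psi^{(r)})^2 .
\]
Choose $N$ so large that all Riemann sums of $\psi^2$ over $N$ equal cells are
at most $1/\lambda$, and let $m_0=N+1$. Put
\[
H=(2\varepsilon)^{-1/(2r)},\qquad \tau=HT/N,\qquad
\varphi(s)=\sqrt{\lambda T/N}\;\psi(s/H).
\]
The first sum in Lemma~\ref{probes} is then at most $1$. As $\varepsilon\to0$ we
have $\sigma=\mathcal{O}(\varepsilon)$ uniformly, and
$\int_0^\tau\sigma=2\lambda\varepsilon\tau I$. Since $\lambda<1$, it follows
that $\Lambda\le\varepsilon\tau(1+I)$ for small $\varepsilon$. Also
$\varphi^{(r-1)}(\ell)^2=2\lambda\varepsilon\tau H\,\psi^{(r-1)}(T)^2$.
Lemma~\ref{probes} gives $D\ge\lambda^2H/\sin\frac{\pi}{2r}=(1-\kappa)d_c$.

For $m\ge2$ take $N=1$ and $\varphi(s)=(s/\ell)^r$, with $\ell$ defined by
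$(r!/\ell^r)^2=2\varepsilon(2r-1)$. Then $\sigma=2\varepsilon(2r-1)$,
$\varphi^{(r-1)}(\ell)^2=\sigma\ell^2$ and
$\Lambda=2r\varepsilon\ell(1+\mathcal{O}(\varepsilon))$. Therefore
$D\ge(1-\mathcal{O}(\varepsilon))\,\beta_r\,d_c$, where
\[
\beta_r=(r!)^{1/r}\,\frac{(2r-1)^{1-1/(2r)}}{2r}\,\sin\frac{\pi}{2r}.
\]
We have $\beta_1=\frac12$. For $r\ge2$, the bounds $r!\ge\sqrt{2\pi r}\,(r/e)^r$
and $\sin\frac{\pi}{2r}\ge\sqrt2/r$ give
$\beta_r\ge(\sqrt2/e)(1-x)\pi^x$ with $x=\frac1{2r}\le\frac14$. The function
$(1-x)\pi^x$ is log-concave and exceeds $0.99$ at $0$ and at $\frac14$. As
$\sqrt2/e>0.52$, we get $\beta_r>\frac12$. \qed
\end{proof}

We can now state the results for arbitrary $M,\delta>0$, with $h$, $d_c$ and
$\Phi$ given by (\ref{dc}) and (\ref{Phi}).

\begin{theorem}\label{thm1}
There is a constant $C$, depending only on $r$, such that for all $d\ge0$ and
$\varepsilon>0$,
\[
C^{-1}\Phi(d,\varepsilon)\le\E_1(d,\varepsilon)\le C\,\Phi(d,\varepsilon).
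\]
\end{theorem}

\begin{proof}
Combine Propositions~\ref{upper}(i) and~\ref{lowerPhi}. \qed
\end{proof}

\begin{theorem}\label{thm2}
Let $\kappa\in\,]0,1[$. There are $\varepsilon_0>0$, $m_0$ and $C$, depending
only on $r$ and $\kappa$, such that the following hold for
$0<\varepsilon\le\varepsilon_0$.
\begin{itemize}
\item[(a)] If $d\ge(1+\kappa)d_c$, then for every $m\ge1$
\[
C^{-1}\Phi(d,\varepsilon)\le\E_m(d,\varepsilon)\le C\,\Phi(d,\varepsilon).
\]
\item[(b)] If $m\ge m_0$ and $d\le(1-\kappa)d_c$, or if $m\ge2$ and
$d\le(1-\kappa)d_c/2$, then
\[
C^{-1}Md_c^{q+1}\varepsilon^{-q}\le\E_m(d,\varepsilon)\le
C\,Md_c^{q+1}\varepsilon^{-q}.
\]
\item[(c)] If $q=0$ and $m\ge m_0$, then for every $d\ge0$
\[
\big|\E_m(d,\varepsilon)-M(d_c-d)_+\big|\le\kappa Md_c .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{upper}(ii) and~\ref{lowerPhi}. The upper
bound in (b) is Proposition~\ref{upper}(iii). For the lower bound, apply
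Proposition~\ref{lag} with $\kappa/2$ and take $\varepsilon_0\le\kappa/4$. In
both cases of (b) we get $D-(1+\varepsilon)d>\kappa d_c/8$, and
Lemma~\ref{escape}(ii) applies.

For (c), use both propositions with $\kappa/2$. If $d\le d_c$,
Lemma~\ref{escape}(ii) gives
$\E_m\ge d_c-d-(\kappa/2+\varepsilon)d_c$, and if $d>d_c$ no lower bound is
needed. Proposition~\ref{upper}(iii) gives
$\E_m\le(d_c-d)_++\kappa d_c/2+C$. Since $d_c\to\infty$ as $\varepsilon\to0$,
the claim follows. \qed
\end{proof}

At $d=(1+\kappa)d_c$, the quantity $\delta/(d+h)^{r-1}$ has the order of
$M\sqrt\varepsilon\,d_c$. Passing from the regime (b) to this delay therefore
divides the error by a factor of order $\varepsilon^{-(q+1)/2}$ if $q\ge1$, and
of order $\varepsilon^{-1/(2r)}$ if $q=0$. Letting $\varepsilon\to0$ at a fixed
delay gives the following contrast with the off-line problem.

\begin{corollary}
Let $0\le d<\infty$. Then $\E_m(d,0)$ is finite if and only if $m=1$ and $q=0$.
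\end{corollary}

\begin{proof}
We have $\E_m(d,0)\ge\E_m(d,\varepsilon)$. As $\varepsilon\to0$, the right side
tends to infinity by Proposition~\ref{lowerPhi} if $q\ge1$, and by
Theorem~\ref{thm2}(b) if $m\ge2$. If $m=1$ and $q=0$, apply
Lemma~\ref{limiter}(i) to $U_0^{(r-1)}$ with $\lambda=1$. \qed
\end{proof}

For a fixed small dimension such as $m=2$ or $m=3$, we have not determined the
order of the error between $d_c/2$ and $d_c$. We have also made no attempt to
obtain useful values of $C$, $m_0$ and $\varepsilon_0$.

\section{Examples}\label{sec4}

For signals with bounded velocity, acceleration or jerk ($r=1,2,3$), the delay
$d_c$ equals respectively
\[
\frac{\delta}{M}(2\varepsilon)^{-1/2},\qquad
\sqrt{\frac{2\delta}{M}}\,(2\varepsilon)^{-1/4},\qquad
2\Big(\frac{\delta}{M}\Big)^{1/3}(2\varepsilon)^{-1/6}.
\]
The theorems also give the delay needed to recover the rate $Mh^{q+1}$ of
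\cite{LGP} with a constant independent of $\varepsilon$. For $q=0$ it is zero if
$m=1$ and has the order of $d_c$ if $m\ge2$. For $q\ge1$ it has the order of
$h\,\varepsilon^{-q/((q+1)(r-1))}$ in every dimension, which is larger than
$d_c$ for small $\varepsilon$. Table~\ref{tab} lists the exponents.

\begin{table}
\centering
\caption{Exponent of $1/\varepsilon$ in $\E_m/(Mh^{q+1})$ and, in the last
column, in the ratio $d/h$ needed for an error $\mathcal{O}(Mh^{q+1})$.}
\label{tab}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cc|ccc|c}
$r$ & $n$ & $m=1$, $d=0$ & $m\ge2$, $d\le d_c/3$ & $m\ge1$, $d=2d_c$ &
delay, $m\ge2$\\ \hline
1 & 0 & 0 & 1/2 & 0 & 1/2\\
2 & 1 & 0 & 1/4 & 0 & 1/4\\
2 & 0 & 1 & 3/2 & 1/2 & 1/2\\
3 & 2 & 0 & 1/6 & 0 & 1/6\\
3 & 1 & 1 & 4/3 & 1/3 & 1/4\\
3 & 0 & 2 & 5/2 & 1 & 1/3
\end{tabular}
\end{table}

Finally, the nonlinear steps of Section~\ref{sec2} cannot be replaced by a
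better tuning of the Jacobi parameters. Let $m=1$ and $M=\delta=1$. Suppose that
$g=k*y$, with $k$ integrable and compactly supported, has margin
$\varepsilon>0$ and finite error. For $y=f=x^r/r!$, the difference $g-f^{(n)}$
is a bounded polynomial, so $g^{(q+1)}=1$. Adding the noise $\cos\omega x$ shows
that $\omega^{q+1}|\hat k(\omega)|\le\varepsilon$ for all $\omega>0$. Now take
$\omega=(2\varepsilon)^{1/r}$ and $y=f=\omega^{-r}\cos\omega x$. The amplitude
of $f^{(n)}$ is $\omega^{-q-1}$, and that of $g$ is at most half as large. In
the original units the error is thus at least
\[
\tfrac12\,Mh^{q+1}(2\varepsilon)^{-(q+1)/r},
\]
whatever the delay. With the delays given above, the estimators of
Section~\ref{sec2} have error $\mathcal{O}(Mh^{q+1})$ uniformly as
$\varepsilon\to0$.

\end{document}
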